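# Differentially Private ERM from a Single Permutation of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Permuting the training data is known to reduce the noise that output perturbation needs. We show that one secret, uniformly random permutation can be the only source of randomness. For convex Lipschitz empirical risk minimization with $n$ records in dimension $d$, we give a deterministic algorithm that is $(\epsilon,\delta)$-differentially private on every dataset when it reads the records in such an order. It runs in time $\mathrm{poly}(n,d,1/\delta)$ and makes no cryptographic or distributional assumption. For $\epsilon\le1$ and $d\ge\log^8(n/\delta)$, it has the same excess risk rates as the best noise-adding algorithms.

The main tool is a replacement for the Gaussian mechanism. It has the same error up to a constant factor, runs in time $\mathrm{poly}(d/\epsilon\delta)$, and uses only $O(\log^3(d/\epsilon\delta))$ random bits in total.

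We also give a non-constructive conversion for general private algorithms on finite domains. It preserves expected loss except on nearly constant datasets, and this exception is unavoidable. A permutation alone cannot give pure or Rényi differential privacy to a non-constant algorithm.

## 1 INTRODUCTION

Training algorithms usually shuffle their data, and it is natural to ask how much privacy this randomness can buy. Chen, Lee and Kifer [5] observed that one initial permutation makes the sensitivity of stochastic gradient descent (SGD) a random variable. They used this to lower the Gaussian noise added to the final model. Hyland and Tople [14] studied the intrinsic privacy of SGD empirically. Both works still draw fresh noise for every coordinate of the model. We ask whether any randomness beyond the permutation is needed.

Given a dataset $D=(z_1,\dots,z_n)$ and a convex set $\Theta\subset\mathbb R^d$, empirical risk minimization (ERM) seeks

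$$\min_{\mathbf w\in\Theta}F(\mathbf w,D):=\frac1n\sum_{i=1}^n f(\mathbf w,z_i).$$

We call a mechanism *order-only* if it applies a deterministic function to a uniformly random ordering of $D$ and releases only the result. Such a mechanism faces three obstacles.

First, a permutation carries at most $n\log_2 n$ bits, while private ERM is possible in dimension up to about $n^2$. There may be far less than one bit per coordinate.

Second, the bits cannot simply be stretched into pseudorandom additive noise. If the noise takes few values, neighboring datasets generally produce disjoint sets of outputs.

Third, privacy must hold on every dataset, and permuting $n$ identical records yields no randomness at all.

We overcome all three and prove the following, for $\epsilon\le1$ and $\delta\le1/2$.

- A vector of $L_2$ sensitivity one can be released with the error of the Gaussian mechanism, up to a constant factor, using $O(\log^3(d/\epsilon\delta))$ random bits and $\mathrm{poly}(d/\epsilon\delta)$ time (Theorem 1).
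- An order-only algorithm attains the usual private rates for convex and strongly convex Lipschitz ERM when $d\ge\log^8(n/\delta)$. It takes $\mathrm{poly}(n,d,1/\delta)$ time and does not need smoothness (Theorem 2).
- On a finite record domain $\mathcal Z$ with $\ln\ln|\mathcal Z|\le\sqrt n$, private algorithms have order-only counterparts, not necessarily efficient, with twice the privacy parameters. A given bounded loss is preserved unless all but $k^*=O(\log(1/\delta)/\epsilon+\log\log|\mathcal Z|/\log n)$ records are identical, provided $k^*\le n/3$ (Theorem 3).
- For $\delta\le\epsilon^2/16$, both terms of $k^*$ are necessary. Non-constant order-only mechanisms cannot satisfy pure or Rényi differential privacy (Proposition 1).

The permutation must stay secret and must not be reused. Our algorithm extracts its randomness explicitly, so we make no claim about unmodified SGD. The polynomial in the running time has a large degree.

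Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 builds the algorithm in three steps, and Section 5 treats general tasks and lower bounds. All proofs are in the supplementary material after the references.

## 2 RELATED WORK

Bassily et al. [2] determined the minimax rates of private convex ERM up to logarithmic factors. Wu et al. [20] applied output perturbation to permuted SGD, and Chen et al. [5] brought the permutation into the privacy accounting. Amplification by shuffling [11] starts from reports that are already noisy. Noiseless privacy [3] relies on the adversary's uncertainty about the values of the records, whereas our adversary may know all the other values. Cohen et al. [6] prove impossibility results for deterministic mechanisms in adaptive data analysis. That setting is interactive, and ours is a single release.

The work closest to Theorem 1 is that of Canonne, Su and Vadhan [4]. They showed that about $\log_2d$ expected random bits suffice for $d$ counting queries, and that this many are necessary for small $\epsilon$ and $\delta$. Ghentiyala [12] obtained a similar trade-off in polynomial time. With polylogarithmically many bits, both have error larger than that of the Gaussian mechanism by a power of $d$. Theorem 1 removes this factor. Kalinin and Pagh [15] save secret bits by using additional public randomness. We count all bits.

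Several ingredients are borrowed. Liu et al. [16] compress private mechanisms by selecting from a shared random set of candidates, and our thinning step is in that spirit. It uses Horvitz–Thompson weights [13] and one hash function per level of a tree, as in Nisan's generator [19]. We also use the randomized Hadamard transform [1], Elias's extractor [9], propose-test-release [7], localization [10], and Newman's method of fixing random choices [18]. The new ingredient is to tag a partial output with a noisy estimate of its own probability. We show that doing this recursively costs only a constant factor in privacy and makes thinning efficient.

## 3 PRELIMINARIES

Records lie in a totally ordered set $\mathcal Z$, such as bit strings. Datasets are *neighbors* if they differ in one record. Let $z(D)$ be the most frequent record of $D$, with ties broken by the order on $\mathcal Z$. Let $k(D)$ be the number of records different from $z(D)$. We write $t_+=\max\{t,0\}$. All implied constants are absolute.

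### 3.1 Differential Privacy

**Definition 1.** Write $X\approx_{\epsilon,\delta}X'$ if $\Pr[X\in E]\le e^\epsilon\Pr[X'\in E]+\delta$ for all events $E$, and likewise with $X$ and $X'$ exchanged. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathcal M(D)\approx_{\epsilon,\delta}\mathcal M(D')$ for all neighbors $D,D'$.

We use standard facts from [8]. Privacy is preserved by post-processing, and the parameters add under adaptive composition. For a query of sensitivity one, Laplace noise of scale $1/\epsilon$ gives $(\epsilon,0)$-DP. For $L_2$ sensitivity one and $\epsilon\le1$, Gaussian noise of scale $O(\sqrt{\ln(2/\delta)}/\epsilon)$ gives $(\epsilon,\delta)$-DP. Rényi DP [17] instead bounds a Rényi divergence of order $\alpha>1$ between the two output laws.

**Definition 2.** A mechanism is *order-only* if it has the form $A(z_{\pi(1)},\dots,z_{\pi(n)})$, where $A$ is deterministic and $\pi$ is a uniformly random permutation.

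### 3.2 Convex Empirical Risk Minimization

The set $\Theta$ is closed and convex with diameter $\Gamma$. Each $f(\cdot,z)$ is convex and has a subgradient of norm at most $R$ at every point of $\Theta$. In the *strongly convex case*, each $f(\cdot,z)$ is also $\mu$-strongly convex, which forces $\Gamma\le2R/\mu$. The excess risk of $\mathbf w$ is $F(\mathbf w,D)-\min_\Theta F(\cdot,D)$.

Running times count real arithmetic operations (including $\exp$, $\ln$ and rounding), record comparisons, evaluations of these subgradients, and projections $\Pi_\Theta$.

## 4 ALGORITHM

We first show how to release a vector of sensitivity one. Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and pad $d$ to a power of two. Set

$$\sigma=\frac{4\sqrt{\ln(2/\delta)}}{\epsilon},\qquad \gamma=\Big(\frac{\epsilon\delta}{d}\Big)^{10},\qquad q=\lceil\ln(1/\gamma)\rceil,$$

$$b=60\log_2d,\qquad W=b+2+8q.$$

Let $B$ be the power of two in $[6q^2,12q^2)$. If $d\le B$, we can afford independent noise for every coordinate, so assume $d>B$. Arrange the coordinates as the leaves of $B$ complete binary trees of equal size.

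### 4.1 Vanilla Tagged Noise

For $a\ge0$, let

$$\varphi_a(t)=\frac{\exp(-(|t|-a)_+/8)}{2a+16},\qquad \psi_a(t)=\int\varphi_a(t-s)(1-|s|)_+\,ds .$$

The density $\varphi_a$ is flat on $[-a,a]$ and has exponential tails. If $\zeta\sim\varphi_a$ and $t+\zeta$ is rounded without bias to an adjacent integer $j$, then $j$ has probability $\psi_a(j-t)$ and mean $t$.

**Lemma 1.** *The function $\ln\psi_a$ is $\frac18$-Lipschitz. If $j\sim\psi_a(\cdot-t)$, then $\Pr[|j-t|>a+1+8s]\le e^{-s}$ for $s\ge0$. For all real $v$ and all $|\lambda|\ge1$,*

$$\mathbb E\Big[\Big(\frac{\psi_a(j-t)}{\psi_a(j-t-v)}\Big)^{\lambda}\Big]\le1+\frac{\lambda^2v^2e^{|\lambda v|/4}}{64+8a}.$$

Algorithm 1 adds noise to every coordinate. At each internal node it then appends a *tag* $\tau$, which is a noisy value of the negative log-probability of everything below that node.

> **Algorithm 1: Tagged noise**
>
> **Input:** $u\in\mathbb R^d$
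>
> 1. At leaf $i$, draw $j_i\sim\psi_0(\cdot-u_i)$. Its label is $c=j_i$, with $P^u(c)=\psi_0(j_i-u_i)$.
> 2. At each internal node, from the bottom up, with child labels $c_1,c_2$:
>    - set $J^u=-\ln\big(P^u(c_1)P^u(c_2)\big)$ and draw $\tau\sim\psi_b(\cdot-J^u)$;
>    - the label is $c=(c_1,c_2,\tau)$, with $P^u(c)=P^u(c_1)P^u(c_2)\psi_b(\tau-J^u)$.
> 3. Return the tuple of the $B$ root labels.

These formulas define $P^u(c)>0$ for every integer label. For a tuple $c$ of root labels, $P^u(c)$ is the product over the roots. For two inputs $u,u'$, the privacy loss of a label or tuple is $\ell(c)=\ln\big(P^u(c)/P^{u'}(c)\big)$.

Tags leak information, and each tag depends on the tags below it. The sensitivity of a tag is random: it equals the privacy loss accumulated below it. The wide flat part of $\psi_b$ keeps this feedback small, provided the difference $u-u'$ is spread over the coordinates.

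**Lemma 2.** *If $\|u-u'\|_2\le1/\sigma$ and $\|u-u'\|_\infty^2\le3q/(d\sigma^2)$, then the output $c\sim P^u$ satisfies $\Pr[\ell(c)>\epsilon/2]\le\delta/2$.*

### 4.2 Thinning the Labels

Algorithm 1 uses even more randomness than ordinary noise addition. Its advantage is that a label announces roughly how likely it is. We can therefore subsample labels at the right rate without looking at the input.

Let $K,S,p$ be parameters of size $\gamma^{-O(1)}$, fixed in the proof of Lemma 3, with $p$ a power of two. Put $\omega(c)=1$ at leaves. For $c=(c_1,c_2,\tau)$, define

$$\kappa(c)=\frac1p\Big\lceil p\min\{1,\;Ke^{-\tau}\omega(c_1)\omega(c_2)\}\Big\rceil,\qquad \omega(c)=\frac{\omega(c_1)\omega(c_2)}{\kappa(c)}.$$

We retain $c$ with probability $\kappa(c)$ and give it the weight $m^u(c)=P^u(c)\,\omega(c)$. Neither $\kappa$ nor $\omega$ depends on $u$, so

$$m^u(c)/m^{u'}(c)=e^{\ell(c)}. \tag{1}$$

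Retention is decided by hashing. A label is a sequence of fewer than $2d$ integers. Reduce them modulo $p$ and read them as elements $e_1,e_2,\dots$ of the field $\mathbb F_p$. For each height $h$, draw independent uniform $\alpha_h,\alpha_h',\alpha_h''\in\mathbb F_p$, and let

$$\mathrm{hash}_h(c)=\alpha_h+\alpha_h'\sum_ie_i(\alpha_h'')^i,$$

read as an integer in $\{0,\dots,p-1\}$. Below, $H$ is the symmetric orthogonal Hadamard matrix.

> **Algorithm 2: The mechanism $\mathcal G_{\epsilon,\delta}$**
>
> **Input:** $x\in\mathbb R^d$
>
> 1. Draw $2q$-wise independent uniform signs $\xi$ and the hash functions. Set $u=\sigma^{-1}H\,\mathrm{diag}(\xi)\,x$.
> 2. The list at leaf $i$ is $\{j\in\mathbb Z:|j-u_i|\le W\}$.
> 3. For $h=1,2,\dots$, at each node of height $h$:
>    - the *candidates* are all $(c_1,c_2,\tau)$ with $c_1,c_2$ in the children's lists and $|\tau-J^u|\le W$;
>    - the list consists of the candidates $c$ with $\mathrm{hash}_h(c)<p\,\kappa(c)$;
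>    - if the list is empty or longer than $S$, abort and return $x$.
> 4. From each root list, draw a label with probability proportional to $m^u$, to within total variation $\gamma$, using $\lceil\log_2(S/\gamma)\rceil$ bits.
> 5. Return $\sigma\,\mathrm{diag}(\xi)Hj$, where $j\in\mathbb Z^d$ collects the leaves of the drawn labels.

An abort is very unlikely, and its probability is charged to $\delta$.

The lists are far too short to approximate $P^u$ in total variation. They need only approximate the law of four numbers. Fix $u,u'$ and functions $Q_i:\mathbb Z\to\mathbb R$ with $|Q_i(j)|\le W^2$ whenever $|j-u_i|\le W$. The *summary* of a label or tuple is

$$\mathbf s(c)=\big(-\ln P^u(c),\;-\ln P^{u'}(c),\;Q(c),\;Y(c)\big),$$

where $Q(c)=\sum_{\text{leaves}}Q_i(j_i)$ and

$$Y(c)=\sum_{\text{leaves}}(|j_i-u_i'|-W+1)_++\sum_{\text{tags}}(|\tau-J^{u'}|-W+1)_+ .$$

The first two entries give the privacy loss, and $Q$ will measure accuracy. If $Y(c)<1$, then $c$ satisfies all the cutoffs of a run on $u'$. The weight of a tuple is the product of the weights of its root labels.

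**Lemma 3.** *Let $\|u-u'\|_2\le1$ and $\eta=6d^3\gamma$. With probability at least $1-3d\gamma$ over the hash functions, the run on $u$ does not abort, and*

$$\Big|\sum_c m^u(c)\,g(\mathbf s(c))-\mathbb E_{c\sim P^u}\,g(\mathbf s(c))\Big|\le\eta$$

*for every $g:\mathbb R^4\to[-1,1]$ that is 1-Lipschitz in $\|\cdot\|_1$. The sum is over tuples from the root lists.*

Combining Lemmas 2 and 3 with (1) gives our main tool.

**Theorem 1.** *For $d\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is a mechanism $\mathcal G=\mathcal G_{\epsilon,\delta}$ on $\mathbb R^d$ that always uses $O(\log^3(d/\epsilon\delta))$ fair bits and $\mathrm{poly}(d/\epsilon\delta)$ time. It satisfies $\mathcal G(x)\approx_{\epsilon,\delta}\mathcal G(x')$ whenever $\|x-x'\|_2\le1$. For every $x$,*

$$\mathbb E\|\mathcal G(x)-x\|_2^2=O(\sigma^2d),\qquad \mathbb E\|\mathcal G(x)-x\|_\infty=O\big(\sigma\sqrt{\ln 2d}\big).$$

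### 4.3 ERM from the Order of the Records

The rank of the observed ordering, among the distinct orderings of $D$, is a uniform random number. It supplies enough bits unless $k(D)$ is small. In that case almost all records equal $z(D)$, and we return a default answer for that record. A gradual transition between the two regimes preserves privacy.

**Lemma 4.** *Let $\mathcal M$ be $(\epsilon_1,\delta_1)$-DP, ignore the order of its input, and use $r$ fair bits. Fix a default output $y(z)$ for each $z\in\mathcal Z$. Let $\epsilon_2>0$, $\epsilon_1+\epsilon_2\le2$ and $\beta\in(0,1/2]$. Suppose that*

$$\binom n{k_0}\ge\frac{2^{r+1}}{\beta^2}\qquad\text{and}\qquad k_1:=k_0+2\Big\lceil\frac{\ln(1/\beta)}{\epsilon_2}\Big\rceil\le\frac n3 .$$

*Then there is an order-only $(\epsilon_1+\epsilon_2,\delta_1+17\beta)$-DP mechanism that calls $\mathcal M$ or $y$ once and takes $\mathrm{poly}(n)$ further steps. For any nonnegative loss, its expected loss on $D$ is at most $1+\beta$ times that of $\mathcal M(D)$, plus the loss of $y(z(D))$ if $k(D)<k_1$.*

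We apply this lemma to the localization scheme of Feldman, Koren and Talwar [10], with $\mathcal G$ in place of Gaussian noise. Put

$$\nu=\frac{\sqrt{d\ln(1/\delta)}+\ln(1/\delta)}{\epsilon n}+\frac{\ln^4(n/\delta)}{n}.$$

Let $\mu_1=R\nu/\Gamma$ in the convex case and $\mu_1=\mu$ in the strongly convex case.

> **Algorithm 3: ERM with few random bits**
>
> **Input:** dataset $D$, a fixed point $\mathbf w_0\in\Theta$
>
> 1. Sort $D$.
> 2. For $t=1,\dots,T=\lceil\log_2n\rceil$:
>    - set $\mu_t=8^{t-1}\mu_1$, $\Delta_t=4R/(\mu_tn)$ and $(\epsilon_t,\delta_t)=2^{-t-1}(\epsilon,\delta)$;
>    - set $F_t(\mathbf w)=F(\mathbf w,D)+\frac{\mu_t}2\|\mathbf w-\mathbf w_{t-1}\|^2$, except that $F_1=F(\cdot,D)$ in the strongly convex case;
>    - deterministically compute $\hat{\mathbf w}_t$ within $\Delta_t/4$ of the minimizer $\mathbf w_t^*$ of $F_t$ on $\Theta$;
>    - set $\mathbf w_t=\Pi_\Theta\big(\Delta_t\,\mathcal G_{\epsilon_t,\delta_t}(\hat{\mathbf w}_t/\Delta_t)\big)$.
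> 3. Return $\mathbf w_T$.

**Theorem 2.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Under the assumptions of Section 3.2, there is an order-only $(\epsilon,\delta)$-DP algorithm that runs in time $\mathrm{poly}(n,d,1/\delta)$. On every dataset, its expected excess risk is $O(R\Gamma\nu)$ in the convex case and $O(R^2\nu^2/\mu)$ in the strongly convex case. For $d\ge\ln^8(n/\delta)$, these bounds are*

$$O\Big(\frac{R\Gamma\sqrt{d\ln(1/\delta)}}{\epsilon n}\Big)\qquad\text{and}\qquad O\Big(\frac{R^2d\ln(1/\delta)}{\mu\epsilon^2n^2}\Big).$$

For $\delta=o(1/n)$, the last two rates match the lower bounds of [2] for all private algorithms, up to their dependence on $\ln(1/\delta)$.

## 5 GENERAL TASKS AND LOWER BOUNDS

### 5.1 Arbitrary Private Algorithms

If efficiency is not required, one round of tagging and thinning handles a general mechanism.

**Theorem 3.** *There is a constant $C$ with the following property. Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, $|\mathcal Z|\ge3$ and $\ln\ln|\mathcal Z|\le\sqrt n$, and suppose that*

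$$k^*:=C\Big(\frac{\ln(1/\delta)}{\epsilon}+\frac{\ln\ln|\mathcal Z|}{\ln n}\Big)\le\frac n3.$$

*Let $\mathcal M$ be $(\epsilon,\delta)$-DP with countable range, and let $\mathrm{err}(D,y)\in[0,1]$ be a loss. Assume both ignore the order of $D$, and fix any defaults $y(z)$. Then some order-only $(2\epsilon,2\delta)$-DP mechanism $\mathcal A$ satisfies, for every $D$,*

$$\mathbb E\,\mathrm{err}(D,\mathcal A(D))\le\mathbb E\,\mathrm{err}(D,\mathcal M(D))+\delta+\mathbf 1\{k(D)<k^*\}\,\mathrm{err}\big(D,y(z(D))\big).$$

### 5.2 What a Permutation Cannot Do

In the *avoidance task*, the outputs are $\{1,\dots,N\}$ with $N\ge2$, and the records are the subsets of this set. An output has loss 1 if it belongs to some record and loss 0 otherwise. A uniformly random output is perfectly private.

**Proposition 1.** *Let $\mathcal A$ be order-only.*

*(a) If $\mathcal A$ satisfies pure DP or Rényi DP with finite parameters, then it is constant.*

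*Now let $\mathcal A$ be $(\epsilon,\delta)$-DP with $\epsilon\le2$ and $0<\delta\le\epsilon^2/16$, and let $1\le k\le n/2$ be an integer.*

*(b) Take $f(w,z)=(w-z)^2/2$, $\Theta=[-1,1]$ and $\mathcal Z=\{-1,0,1\}$. If $k\le\ln(1/\delta)/(2\epsilon)$, then $\mathcal A$ has expected excess risk at least $3k^2/(8n^2)$ on some dataset.*

*(c) Take the avoidance task. If $k\le\max\{\ln(1/\delta)/(2\epsilon),\ \ln(N/2)/\ln n\}$, then on some $D$ with $k(D)=k$, the expected loss of $\mathcal A$ is at least $3/4$ and that of a uniform output is at most $1/2$.*

Part (b) shows that the term $\ln(1/\delta)/(\epsilon n)$ in $\nu$ cannot be dropped. Since $N=\log_2|\mathcal Z|$, part (c) shows that both terms of $k^*$ are needed.

## 6 CONCLUSIONS

One secret permutation of the records is enough randomness for approximately private convex ERM at the usual rates, once the dimension is at least polylogarithmic. The reason is that the accuracy of the Gaussian mechanism can be reached with polylogarithmically many random bits. Our running time is polynomial when $\delta$ is inverse polynomial. We leave open whether it can be made polynomial in $\log(1/\delta)$ or nearly linear in $d$.

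## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 1

We have $\varphi_a(t+v)\le e^{|v|/8}\varphi_a(t)$, and convolution preserves this inequality. The tail bound holds because $|j-t|\le|\zeta|+1$ and $\Pr[|\zeta|>a+8s]\le e^{-s}$.

For $|\lambda|\ge1$, the function $(y,y')\mapsto y^{1+\lambda}y'^{-\lambda}$ is convex and homogeneous of degree one. By Jensen's inequality, rounding cannot increase the expectation in the lemma. It therefore suffices to bound $\mathbb Ee^{\lambda X}$, where $X=\ln(\varphi_a(\zeta)/\varphi_a(\zeta-v))$.

We have $|X|\le|v|/8$ and $\mathbb Ee^{-X}=1$. Also $X=0$ unless $|\zeta|>a-|v|$, so

$$\Pr[X\ne0]\le\frac{2|v|+16}{2a+16}\le\frac{e^{|v|/8}}{1+a/8}.$$

The function $x\mapsto e^{\lambda x}-1+\lambda(e^{-x}-1)$ vanishes at zero together with its derivative. Its second derivative is at most $2\lambda^2e^{|\lambda x|}$. Hence

$$\mathbb Ee^{\lambda X}-1\le\lambda^2\,\mathbb E\big[X^2e^{|\lambda X|}\big]\le\frac{\lambda^2v^2}{64}\,e^{|\lambda v|/8}\,\frac{e^{|v|/8}}{1+a/8}.$$

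Since $|v|\le|\lambda v|$, this proves the claim. ∎

### B Proof of Lemma 2

Define $\Lambda_h>0$ by $\Lambda_h^{-2}=2^{h+1}\cdot3q/(d\sigma^2)$, and let $\lambda_*=\epsilon\sigma^2/4\ge1$. At the roots $2^h=d/B$, so there

$$\Lambda_h^2=\frac{B\sigma^2}{6q}\ge q\sigma^2\ge\sigma^2\ln(2/\delta)=\lambda_*^2 .$$

Thus $\Lambda_h\ge\lambda_*\ge1$ at every height. We prove by induction that the label $c\sim P^u$ of a node of height $h$ satisfies

$$\mathbb Ee^{\lambda\ell(c)}\le\exp\Big(\frac{\lambda^2}2\Big(1+\frac{30}b\Big)^h\sum_{i}(u_i-u_i')^2\Big)\quad\text{for }1\le|\lambda|\le\Lambda_h, \tag{2}$$

where the sum is over the leaves below the node. Note that $(1+30/b)^h\le e^{1/2}<2$.

At a leaf, $|\lambda(u_i-u_i')|\le1$, so (2) follows from Lemma 1.

Consider a node of height $h+1$, and put $V=\ell(c_1)+\ell(c_2)=J^{u'}-J^u$. The two child labels are independent. By induction, $\mathbb Ee^{\lambda V}\le e^{\rho\lambda^2}$ for $1\le|\lambda|\le\Lambda_h$, where

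$$\rho=\frac12\Big(1+\frac{30}b\Big)^h\sum_i(u_i-u_i')^2\le\Lambda_h^{-2}.$$

Here the sum runs over the $2^{h+1}$ leaves below the node. We have

$$\ell(c)=V+\ln\frac{\psi_b(\tau-J^u)}{\psi_b(\tau-J^u-V)}.$$

Let $1\le|\lambda|\le\Lambda_{h+1}=\Lambda_h/\sqrt2$, so that $\frac54|\lambda|\le0.9\Lambda_h$. Applying Lemma 1 conditionally on the children gives

$$\mathbb Ee^{\lambda\ell(c)}\le e^{\rho\lambda^2}+\frac{\lambda^2}{8b}\,\mathbb E\big[V^2e^{0.9\Lambda_h|V|}\big].$$

For $t>0$,

$$\frac{t^2e^{0.9t}}{\cosh t-1}=2\Big(\frac{te^{-t/20}}{1-e^{-t}}\Big)^2\le2\big((1+t)e^{-t/20}\big)^2\le120 .$$

Use the bound on $\mathbb Ee^{\lambda V}$ at $\lambda=\pm\Lambda_h$, together with $\rho\Lambda_h^2\le1$. This gives

$$\mathbb E\big[V^2e^{0.9\Lambda_h|V|}\big]\le120\,\Lambda_h^{-2}\big(e^{\rho\Lambda_h^2}-1\big)\le240\rho .$$

Therefore $\mathbb Ee^{\lambda\ell(c)}\le e^{\rho\lambda^2}+30\rho\lambda^2/b\le e^{(1+30/b)\rho\lambda^2}$, which is (2).

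The roots are independent, so the whole output satisfies $\mathbb Ee^{\lambda_*\ell}\le e^{\lambda_*^2/\sigma^2}$. By Markov's inequality,

$$\Pr[\ell>\epsilon/2]\le e^{\lambda_*^2/\sigma^2-\lambda_*\epsilon/2}=e^{-\epsilon^2\sigma^2/16}=\delta/2.\qquad∎$$

### C Proof of Lemma 3

**Parameters.** Every factor of $P^u(c)$ in a candidate $c$ is at least $e^{-O(W)}$. Hence $-\ln P^u(c)$ and all tags of $c$ are $O(dW)$ in absolute value.

By Lemma 1, $|\ell(c)|\le\frac98(|\ell(c_1)|+|\ell(c_2)|)$ at internal nodes, and $|\ell|\le|u_i-u_i'|/8$ at leaves. So $|\ell(c)|$ and every difference $|J^{u'}-J^u|$ are at most $d^2$.

All summaries of candidates thus lie in a fixed box of side $\mathrm{poly}(d,W)$. Partition the box into $M=\gamma^{-O(1)}$ cells of $\|\cdot\|_1$-diameter at most $\gamma$. Set

$$K=\frac{4e^WM}{\gamma^4},\qquad S=\frac{4(2W+1)Ke^W+1}{\gamma},\qquad S'=(2W+1)S^2 .$$

A node has at most $S'$ candidates. Let $p$ be the least power of two above $2dS'^2/\gamma$. Since $e^W=\gamma^{-O(1)}$, all these parameters are $\gamma^{-O(1)}$. None depends on $u$, $u'$ or the $Q_i$.

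Measure the distance between finite measures on $\mathbb R^4$ by the largest difference of their integrals over the functions $g$ allowed in the lemma. The *error* of a node is the distance between the summary measure of its weighted list and the law of its summary under $P^u$. We show that, with the stated probability, every node of height $h$ has error at most

$$\mathcal E_h=(3\cdot8^h-2)\gamma<1.$$

Taking $g=1$ shows that the list of such a node is nonempty and has total weight at most 2. At leaves, the error bound follows from the tail bound in Lemma 1.

Now condition on the hash functions up to height $h$. Assume that there has been no abort and that the bound holds so far. Consider a node of height $h+1$.

**Merging.** Suppose the summaries of the two children add up to $(J,J',Q,Y)$. Averaging $g$ over the tag gives

$$\tilde g=\sum_\tau\psi_b(\tau-J)\,g\Big(J-\ln\psi_b(\tau-J),\ J'-\ln\psi_b(\tau-J'),\ Q,\ Y+(|\tau-J'|-W+1)_+\Big).$$

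We have $|\tilde g|\le1$. Lemma 1 gives $\sum_\tau|\partial_J\psi_b(\tau-J)|\le\frac18$. So $\tilde g$ is $\frac{10}8$-Lipschitz in $J$, $\frac{17}8$-Lipschitz in $J'$, and 1-Lipschitz in $Q$ and $Y$.

Replace the two true child laws by the weighted lists, one at a time. This changes the integral of $\tilde g$ by at most $\frac{17}8(1+2)\mathcal E_h\le8\mathcal E_h$. Discarding tags with $|\tau-J|>W$ removes weight at most $4\gamma$. The remaining labels are the candidates, with weights

$$m_0(c)=m^u(c_1)\,m^u(c_2)\,\psi_b(\tau-J^u)$$

of total at most 4. A retained candidate has weight $m^u(c)=m_0(c)/\kappa(c)$.

**Thinning.** Corresponding entries of two candidates differ by $O(dW)$, which is less than $p$. Distinct candidates therefore give distinct polynomials $\sum_ie_iX^i$ of degree below $2d$. Except with probability $2dS'^2/p\le\gamma$, these polynomials all take different values at $\alpha''_{h+1}$. Condition on such a value of $\alpha''_{h+1}$. The retention events are then pairwise independent, with probabilities $\kappa(c)$.

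The definition of $J^u$ gives

$$Ke^{-\tau}\omega(c_1)\omega(c_2)=Ke^{J^u-\tau}\,m^u(c_1)\,m^u(c_2).$$

As $|\tau-J^u|\le W$, this has two consequences.

First, the expected length of the list is at most $4(2W+1)Ke^W+S'/p\le\gamma S$. The length exceeds $S$ with probability at most $\gamma$.

Second, $m_0(c)/\kappa(c)\le e^W/K$ whenever $\kappa(c)<1$. The retained weight in each cell is an unbiased estimate of its candidate weight, and the variances sum to

$$\sum_cm_0(c)^2\,\frac{1-\kappa(c)}{\kappa(c)}\le\frac{4e^W}K .$$

By Cauchy–Schwarz, the sum over cells of the absolute deviations has mean at most $\sqrt{4e^WM/K}=\gamma^2$. It exceeds $\gamma$ with probability at most $\gamma$.

Outside these failure events, the total weight is at most 4 before thinning and at most 5 after it. Since $g$ varies by at most $\gamma$ on a cell, thinning changes its integral by at most $\gamma+(4+5)\gamma=10\gamma$. The error of the node is thus at most $8\mathcal E_h+14\gamma=\mathcal E_{h+1}$.

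**Roots.** There are fewer than $d$ internal nodes, and each fails with probability at most $3\gamma$. The union bound does not need independence between nodes of the same height. If none fails, each root has error at most $\mathcal E=3(d/B)^3\gamma$. The summary of a tuple is the sum of the summaries of its roots. Replacing the roots one at a time changes the integral of $g$ by at most $B\mathcal E(1+\mathcal E)^B\le\eta$. ∎

### D Proof of Theorem 1

**Small dimension.** If $d\le B$, take the $(\epsilon,\delta/2)$ Gaussian mechanism and round each coordinate to a multiple of $\sigma$. Using $O(q)$ bits, sample each rounded coordinate to within total variation $\gamma$, from values within $O(\sigma q)$ of $x_i$. This uses $O(q^3)$ bits in all and adds at most $(1+e)d\gamma\le\delta/2$ to the privacy parameter. It changes both error bounds by at most a constant factor.

From now on, let $d>B$ and use Algorithm 2. Then $d>200$, $W=O(\sqrt d)$ and $4d\gamma\le\eta\le10^{-6}\epsilon\delta$.

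**Resources.** The signs come from a random polynomial of degree below $2q$ over $\mathbb F_d$, which takes $O(q\log d)$ bits. The hash functions take $O(\log p\cdot\log d)$ bits. Step 4 takes $O(B\log(S/\gamma))=O(q^3)$ bits. Each node handles at most $S'$ candidates, so the running time is $\gamma^{-O(1)}$.

**Privacy.** Fix $x,x'$ with $\|x-x'\|_2\le1$. Use the same signs and hash functions in both runs, and let $u,u'$ be the transformed inputs.

By Khintchine's inequality, each coordinate of $\sigma(u-u')$ has $2q$-th moment at most $(2q-1)!!/d^q\le(q/d)^q$. This moment is the same for $2q$-wise independent signs as for independent ones. By Markov's inequality and a union bound, the hypotheses of Lemma 2 hold except with probability $d3^{-q}\le d\gamma$.

Apply Lemma 3 to $(u,u')$ and to $(u',u)$, with $Q_i=0$. With probability at least $1-7d\gamma$, both conclusions and the hypotheses of Lemma 2 hold. Fix such signs and hash functions. Neither run aborts, and in each run the total weight of the tuples lies in $[1-\eta,1+\eta]$.

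By Lemma 1, $P^{u'}(Y>0)\le2d\gamma$. Lemma 2 and a change of measure on $\{\ell\le\epsilon/2\}$ give

$$P^u\big(\ell>\epsilon/2\ \text{ or }\ Y>0\big)\le\delta/2+e^{\epsilon/2}\cdot2d\gamma\le\delta/2+\eta .$$

Call a tuple *bad* if $\ell\ge3\epsilon/4$ or $Y\ge1$. The function $\min\{1,\frac4\epsilon(\ell-\epsilon/2)_++Y_+\}$ is a $\frac4\epsilon$-Lipschitz function of the summary. It equals 1 on bad tuples and vanishes outside the event above. By Lemma 3, the bad tuples in the run on $u$ have total weight at most $\delta/2+\eta+4\eta/\epsilon$.

Now take a tuple from that run that is not bad. It satisfies every cutoff for $u'$, because $Y<1$. All its sublabels pass their hash tests, and these tests do not depend on the input. By induction on the height, the tuple also appears in the run on $u'$. By (1), the ratio of its two normalized weights is at most

$$e^{3\epsilon/4}\,\frac{1+\eta}{1-\eta}\le e^\epsilon .$$

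Step 4 has total variation error at most $d\gamma$ in each run, and step 5 is the same map in both. Averaging over the signs and hash functions gives the privacy inequality with additive term

$$\frac{\delta/2+\eta+4\eta/\epsilon}{1-\eta}+(1+e)d\gamma+7d\gamma\le\delta .$$

**Accuracy.** Fix the signs and apply Lemma 3 with $u'=u$. For every allowed $g\ge0$, the tuple drawn in step 4 satisfies

$$\mathbb E\big[g(\mathbf s(c))\,\mathbf 1\{\text{no abort}\}\big]\le\mathbb E_{P^u}\,g(\mathbf s(c))+4\eta. \tag{3}$$

This accounts for normalization, hash failures and sampling error. An abort causes no error. Without an abort, $|j_i-u_i|\le W$ for all $i$. Under $P^u$, the variables $j_i-u_i$ are independent and centered, with uniformly exponential tails.

For the first bound, take $Q_i(j)=(j-u_i)^2$ and $g=\min\{1,|Q|/(dW^2)\}$. Then (3) gives

$$\mathbb E\|\mathcal G(x)-x\|_2^2\le\sigma^2\big(O(d)+4\eta dW^2\big)=O(\sigma^2d).$$

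For the second, each coordinate of $(\mathcal G(x)-x)/\sigma$ equals $Q$ for a choice $Q_i(j)=\pm(j-u_i)/\sqrt d$. Bernstein's inequality gives $P^u(|Q|>C\sqrt{\ln d})\le d^{-3}$ for a constant $C$. Apply (3) with $g=\min\{1,(|Q|-C\sqrt{\ln d})_+\}$ and take a union bound over the coordinates. The $L_\infty$ error exceeds $\sigma(C\sqrt{\ln d}+1)$ with probability $O(d^{-2})$. It never exceeds $\sigma W\sqrt d=O(\sigma d)$, so its mean is $O(\sigma\sqrt{\ln d})$. ∎

### E Proof of Lemma 4

**Extracting bits.** Suppose $k(D)>k_0$. The distinct values in $D$ can be split into two groups that each account for at least $k_0$ records. If some value occurs at least $n/3$ times, use $z(D)$ alone as one group. Otherwise, add values to a group until it first holds $n/3$ records. Hence the number $N_D$ of distinct orderings of $D$ is at least $\binom n{k_0}$.

The lexicographic rank of the observed ordering is uniform on $\{0,\dots,N_D-1\}$. It is a sum of at most $n^2$ multinomial coefficients, so it can be computed in polynomial time. Reduce it modulo $2^{r'}$, where $r'=r+\lceil\log_2(1/\beta)\rceil$. Since $2^{r'}\le\beta N_D$, each $r'$-bit string has probability at most $(1+\beta)2^{-r'}$. In particular, the string is within total variation $\beta$ of uniform.

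**The mechanism.** Let $\theta(k)=\Pr[k+\mathrm{Lap}(1/\epsilon_2)>(k_0+k_1)/2]$. Then $\theta(k)\le\beta/2$ for $k\le k_0$, and $\theta(k)\ge1-\beta/2$ for $k\ge k_1$.

- If $k(D)\le k_0$, return $y(z(D))$.
- If $k(D)\ge k_1$, run $\mathcal M$ on the sorted data with $r$ of the extracted bits.
- Otherwise, use the remaining bits to toss a coin whose bias is within $\beta$ of $\theta(k(D))$. On heads run $\mathcal M$ as above, and on tails return $y(z(D))$.

The bound on the loss follows from the bound $(1+\beta)2^{-r'}$.

**Privacy.** Let $D,D'$ be neighbors, so that $|k(D)-k(D')|\le1$.

Suppose $z(D)=z(D')=z$. Consider the mechanism that runs $\mathcal M$ with probability $\theta(k(\cdot))$ and otherwise returns the fixed value $y(z)$. By composition it is $(\epsilon_1+\epsilon_2,\delta_1)$-DP. On both datasets, our mechanism is within total variation $2\beta$ of it.

Suppose $z(D)\ne z(D')$. In $D'$, the record $z(D)$ occurs at least $n-k(D)-1$ times, and $z(D')$ occurs at most $k(D)+1$ times. Hence $k(D)\ge n/2-1\ge k_1$, using $n\ge3k_1\ge9$. The same holds for $D'$. On both datasets, our mechanism is then within total variation $\beta$ of $\mathcal M$.

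In both cases the additive privacy term is at most $\delta_1+2\beta(1+e^2)\le\delta_1+17\beta$. ∎

### F Proof of Theorem 2

If $\nu$ exceeds a small absolute constant, return $\mathbf w_0$. Its excess risk is at most $R\Gamma$, which is at most $2R^2/\mu$ in the strongly convex case. Otherwise $d\le n^2$ and $1/\epsilon\le n$, and we proceed as follows.

**Privacy and cost of Algorithm 3.** Given $\mathbf w_{t-1}$, the function $F_t$ is $\mu_t$-strongly convex. Replacing one record changes it by a $2R/n$-Lipschitz function. So $\mathbf w_t^*$ has sensitivity at most $2R/(\mu_tn)$, and $\hat{\mathbf w}_t$ has sensitivity at most $\Delta_t$. By Theorem 1 and composition, Algorithm 3 is $(\epsilon/2,\delta/2)$-DP. It uses $r=O(\ln^4(n/\delta))$ bits.

Projected subgradient descent finds $\hat{\mathbf w}_t$ in $O(n^2(1+\mu_t\Gamma/R)^2)$ steps. This is $\mathrm{poly}(n)$, because $\mu_1\Gamma\le2R$ and $8^T=O(n^3)$. The calls to $\mathcal G$ take time $\mathrm{poly}(n/\delta)$.

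**Risk of Algorithm 3.** Write $F=F(\cdot,D)$. Theorem 1 and the nonexpansiveness of $\Pi_\Theta$ give

$$\mathbb E\|\mathbf w_t-\mathbf w_t^*\|^2=O\big(R^2\nu^2\,t\,4^t/\mu_t^2\big).$$

For $t<T$, optimality of $\mathbf w_{t+1}^*$ for $F_{t+1}$ gives

$$\mathbb E\big[F(\mathbf w_{t+1}^*)-F(\mathbf w_t^*)\big]\le\frac{\mu_{t+1}}2\,\mathbb E\|\mathbf w_t^*-\mathbf w_t\|^2=O\Big(\frac{R^2\nu^2}{\mu_1}\,t2^{-t}\Big).$$

For the last step, since $\nu=\Omega(1/n)$,

$$\mathbb E\big[F(\mathbf w_T)-F(\mathbf w_T^*)\big]=O\big(R^2\nu\sqrt T\,4^{-T}/\mu_1\big)=O(R^2\nu^2/\mu_1).$$

The excess risk of $\mathbf w_1^*$ is at most $\mu_1\Gamma^2/2$ in the convex case and zero in the strongly convex case. Summing these bounds gives $O(R\Gamma\nu)$ and $O(R^2\nu^2/\mu)$, respectively.

**Removing the coins.** Apply Lemma 4 with $\epsilon_2=\epsilon/2$ and $\beta=\delta/34$. Since $\binom nk\ge2^k$ for $k\le n/2$, we can take $k_0=r+O(\ln(1/\delta))$. Then $k_1=O(n\nu)$, which is at most $n/3$ because $\nu$ is small. The resulting mechanism is order-only and $(\epsilon,\delta)$-DP.

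Let $y(z)$ be an approximate minimizer of $f(\cdot,z)$, found by subgradient descent in $\mathrm{poly}(n)$ steps. We require value error $R\Gamma/n$ in the convex case, and distance $R/(\mu n^2)$ from the minimizer in the strongly convex case.

If $k(D)<k_1$, then $F-f(\cdot,z(D))$ is $2Rk_1/n$-Lipschitz. In the convex case, the default therefore has excess risk at most $R\Gamma(2k_1+1)/n=O(R\Gamma\nu)$. In the strongly convex case, its excess risk is at most

$$\max_{s\ge0}\Big(\frac{2Rk_1}n\,s-\frac\mu2s^2\Big)+\frac{R^2}{\mu n^2}=\frac{R^2(2k_1^2+1)}{\mu n^2}=O\Big(\frac{R^2\nu^2}\mu\Big).\qquad∎$$

### G Proof of Theorem 3

In this proof, $\gamma$ is a sufficiently small constant multiple of $\delta$, and $W=1+8\ln(1/\gamma)$. Let $\epsilon'=9\epsilon/8$ and $p_D(y)=\Pr[\mathcal M(D)=y]$.

**Tagging.** Define $P_D(y,\tau)=p_D(y)\,\psi_0(\tau+\ln p_D(y))$, with value zero when $p_D(y)=0$. For neighbors $D,D'$, put $t_y=p_{D'}(y)/p_D(y)$. Lemma 1 gives $P_{D'}(y,\tau)/P_D(y,\tau)\ge\min\{1,t_y^{9/8}\}$. Since $1-s^{9/8}\le\frac98(1-s)$ for $s\ge0$,

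$$\sum_{y,\tau}\big(P_D-e^{\epsilon'}P_{D'}\big)_+\le\frac98\sum_yp_D(y)\,(1-e^\epsilon t_y)_+\le\frac98\delta .$$

Let $\bar P_D$ be the restriction of $P_D$ to the pairs with $|\tau+\ln p_D(y)|\le W$. This removes mass at most $\gamma$. For $\bar P_D$ and $\bar P_{D'}$, the sum above is therefore at most $\frac98\delta+O(\gamma)$.

**Thinning.** Let $K=C_0e^W\gamma^{-2}n\ln|\mathcal Z|$ for a large constant $C_0$. Retain each pair $(y,\tau)$ independently with probability $\kappa=\min\{1,Ke^{-\tau}\}$, using the same choices for all datasets. Put $m_D=\bar P_D/\kappa$ on retained pairs and $m_D=0$ elsewhere. Consider the sums

$$\sum m_D,\qquad\sum m_D\cdot\mathrm{err}(D,y),\qquad\sum\big(m_D-e^{\epsilon'}m_{D'}\big)_+ .$$

The mean of each is the corresponding sum for $\bar P$, and is at most 1. The terms are independent, and those with $\kappa<1$ lie in $[0,e^W/K]$. By Bernstein's inequality, each sum deviates from its mean by more than $\gamma$ with probability at most $2\exp(-\gamma^2Ke^{-W}/3)$.

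The expected support size of $m_D$ is at most $S_0=(2W+1)Ke^W$. By Chernoff's bound, the size exceeds $2S_0$ with probability at most $e^{-S_0/3}$.

Over all datasets and neighboring pairs, these are at most $4n|\mathcal Z|^{n+1}$ events. For large $C_0$, some retained set avoids all of them. Fix such a set.

Let $\mathcal M'(D)$ sample a pair proportionally to $m_D$, to within total variation $\gamma$, and return its first entry. The law of the sampled pair is within $O(\gamma)$ of $m_D$ in $\|\cdot\|_1$. So $\mathcal M'$ is $(\epsilon',\frac98\delta+O(\gamma))$-DP, and its expected loss exceeds that of $\mathcal M$ by $O(\gamma)$. The number of bits it uses is

$$r=\lceil\log_2(2S_0/\gamma)\rceil=\log_2\ln|\mathcal Z|+O(\ln(n/\delta)).$$

**Removing the coins.** Apply Lemma 4 with $\epsilon_2=\epsilon/2$ and $\beta=\gamma$. We need $\binom n{k_0}\ge(n/\delta)^{C_1}\ln|\mathcal Z|$ for a constant $C_1$. It suffices that $\binom n{k_0}$ exceed both $\delta^{-2C_1}$ and $(n^{C_1}\ln|\mathcal Z|)^2$.

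By $\binom nk\ge(n/k)^k$ and $\ln\ln|\mathcal Z|\le\sqrt n$, these two bounds hold for some $k=O(\ln(1/\delta))$ and some $k=O(1+\ln\ln|\mathcal Z|/\ln n)$, respectively. Let $k_0$ be the larger of the two. For large $C$ we get $k_1\le k^*\le n/3$, and Lemma 4 gives the theorem. ∎

### H Proof of Proposition 1

On a constant dataset, $\mathcal A$ has a single possible output $y_0$.

**(a)** Under pure or Rényi DP, the output laws on neighbors are mutually absolutely continuous. Any two datasets are joined by a chain of neighbors, so the output is always $y_0$.

**(b)** Let $D$ differ from a constant dataset in $k\le\ln(1/\delta)/(2\epsilon)$ records. Applying Definition 1 $k$ times gives

$$\Pr[\mathcal A(D)\ne y_0]\le\delta\,\frac{e^{k\epsilon}-1}{e^\epsilon-1}\le\frac{\sqrt\delta}\epsilon\le\frac14. \tag{4}$$

Start from the all-zero dataset, and replace $k$ records either all by $1$ or all by $-1$. The two minimizers are $\pm k/n$, and one of them is at distance at least $k/n$ from $y_0$. By (4), the expected excess risk on that dataset is at least $\frac34\cdot\frac{k^2}{2n^2}$.

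**(c)** Suppose $k\le\ln(1/\delta)/(2\epsilon)$. Start from $n$ empty sets and replace $k$ of them by $\{y_0\}$. By (4), $\mathcal A$ has expected loss at least $3/4$. A uniform output has expected loss $1/N\le1/2$.

Suppose instead that $n^k\le N/2$. Take $k-1$ copies of $\{1\}$ and $n-k+1$ empty sets. This dataset has at most $n^{k-1}$ orderings, so the set $E$ of possible outputs has at most $n^{k-1}$ elements. Replace one empty set by $E$ to obtain $D$, which has $k(D)=k$. By privacy, $\Pr[\mathcal A(D)\notin E]\le\delta\le1/4$. A uniform output has expected loss at most $(n^{k-1}+1)/N\le1/2$. ∎
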